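# A Classification of Generating-Function Accessibility for Light-Tailed Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two mixture kernels are *generating-function accessible* from one another if their moment-generating functions agree after a change of argument that does not depend on the parameter. Powers and Xu (2025) introduced this relation to transfer identifiability results. We ask which kernels can be reached from a given one, and answer the question for tails lighter than Poisson. Outside an invariant class of formal random sums, the change of argument must trace a line, a parabola, or a hyperbola. These correspond, respectively, to rescaling, running a Brownian motion, and running a conditioned telegraph process. Up to scale, each such accessibility class is a single chain, strictly ordered by informativeness, with a unique top member. For identifiable kernels of bounded random variables, there is no exceptional class. The tail condition is sharp.

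## 1 Introduction

Mixture models for event counts and magnitudes draw on a small stock of kernel distributions, many of which are regarded as analogues of one another. The Negative Binomial is a discrete Gamma, for example, and the Laplace is a two-sided Exponential. Since identifiability is known for several broad families of kernels (Feller, 1943; Teicher, 1961), it is useful to know when it passes from a kernel to an analogue.

For this purpose, Powers and Xu (2025) proposed *generating-function (GF) accessibility*, under which one kernel's moment-generating function (MGF) becomes the other's after a substitution in the argument. They gave five examples and called for further study of such relationships. Their definition is purely formal: the substitution need only be continuous and one-to-one, and no connection between the underlying random variables is assumed. This raises a question that does not seem to have been considered. *Given a kernel, what are all the kernels accessible from it, and must a random mechanism lie behind each of them?*

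The nearest rigidity results concern substitutions that act on a whole function space. A continuous map of the line that carries every characteristic function (CF) to a CF is linear (Beurling and Helson, 1953), and only affine maps act by composition on the Paley–Wiener space (Chacón, Chacón, and Giménez, 2007). Xia and Zhang (1992) treat a single band-limited function, but assume that the substitution is entire. In our problem, the substitution is given only on a short interval and need only act on the members of one kernel, of which there may be just two. Nonlinear solutions then exist, and the task is to find them all.

Section 2 reviews the known ways of producing accessible kernels, together with the function theory that we need. Section 3 gives the classification for light-tailed kernels, and shows that the corresponding relation for CFs yields only rescalings outside the same exceptional class. Section 4 computes several accessibility classes and shows that the tail condition cannot be relaxed.

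## 2 Accessible Kernels

A *kernel* $X$ is a family of real random variables $X\mid\alpha$, $\alpha\in\mathcal A$, with distributions $P_\alpha$ and MGFs $M_{X\mid\alpha}$. We assume that some member, $X\mid\alpha_0$, is not almost surely $0$. Its MGF is then strictly convex where finite.

The set $\mathcal A$ is arbitrary, except when mixtures are discussed. In that case, $\mathcal A\subseteq\mathbb R^k$ is a Borel set of positive Lebesgue measure and $P_\alpha$ is measurable in $\alpha$. The kernel is *identifiable* if mixing densities that give the same mixture agree almost everywhere.

The definition of Powers and Xu includes a one-to-one change of parameter, which we absorb by giving both kernels the same labels.

**Definition 1:** $Y$ is *accessible* from $X$ if
$$M_{Y\mid\alpha}(\xi(s))=M_{X\mid\alpha}(s)<\infty\quad\text{for all }\alpha\in\mathcal A,$$
where $\xi$ is a homeomorphism between two nondegenerate intervals with endpoint $0$, and $\xi(0)=0$.

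Either interval may lie on either side of $0$, so Laplace transforms are included. Three sources of accessible pairs are classical.

### 2.1 Rescaling

If $Y\mid\alpha$ is distributed as $\lambda X\mid\alpha$ for a fixed real $\lambda\ne0$, then $\xi(s)=s/\lambda$. We call $Y$ a *rescaling* of $X$ and write $Y=\lambda X$.

### 2.2 Subordination

Let $X\ge0$, and let $L$ be an independent Lévy process with $\mathrm E[e^{tL_x}]=e^{x\Psi(t)}$. Then $Y=L_X$ has MGF $M_{X\mid\alpha}(\Psi(t))$. (See Sato, 1999.) Brownian motion with drift gives the Normal variance-mean mixtures of Barndorff-Nielsen, Kent, and Sørensen (1982). In every example of Powers and Xu (2025), both kernels arise in this way from a common nonnegative kernel.

### 2.3 Random Sums

Let $N\mid\alpha$ be a count with probability generating function $G_\alpha$. The sum of $N$ independent summands with a fixed MGF $h$ has MGF $G_\alpha\circ h$. Changing the summand distribution produces accessible kernels, with $\xi$ essentially as arbitrary as the summands themselves. Any classification must therefore set this case apart.

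### 2.4 Compositions of Entire Functions

For an entire function $f$, write $\mu(r,f)=\max_{|z|\le r}|f(z)|$. We call $f$ *real* if $f(\mathbb R)\subseteq\mathbb R$, and say that it has *order zero* if $\ln\mu(r,f)\le r^{\epsilon}$ eventually, for every $\epsilon>0$. An entire MGF satisfies
$$|M(z)|\le M(\operatorname{Re}z).\tag{1}$$
Pólya (1926) showed that there is an absolute constant $\kappa_0>0$ such that
$$\mu\big(\kappa_0\,\mu(r,p),H\big)\le\mu(2r,H\circ p)\tag{2}$$
for all entire $H$ and $p$ with $p(0)=0$.

We need two further facts, both proved in the Appendix. The first adapts the quotient construction behind the common-factor theorems of Eremenko and Rubel (1996).

**Lemma 1:** Let $f_\alpha$ and $g_\alpha$ be real entire functions, with some $f_{\alpha_0}$ nonconstant. Suppose $f_\alpha\circ\gamma_1=g_\alpha\circ\gamma_2$ for all $\alpha$, where $\gamma_1,\gamma_2:[0,1]\to\mathbb C$ are continuous, one-to-one, and vanish at $0$. Then there exist real entire functions $H_\alpha$, $p$, and $q$, with $p(0)=q(0)=0$, such that
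$$f_\alpha=H_\alpha\circ p,\qquad g_\alpha=H_\alpha\circ q,\qquad p\circ\gamma_1=q\circ\gamma_2 .$$

The second is a generalization of the theorem of Marcinkiewicz (1939), and is not new. It goes back to Ostrovskii (1962); see also Miller (1967), Zimogljad (1968), and Linnik and Ostrovskii (1977).

**Lemma 2:** Let $H$ and $p$ be entire, and let $H\circ p$ be a nonconstant MGF. Then either $p$ is a polynomial of degree $1$ or $2$, or there exists $\delta>0$ such that $\mu(r,p)\ge e^{\delta r}$ for all large $r$.

## 3 Accessibility Classes

### 3.1 Definitions

**Definition 2:** $X$ is *light-tailed* if $\Pr\{|X|>x\mid\alpha\}=O(x^{-Kx})$ as $x\to\infty$, for every $\alpha$ and every $K>0$.

No uniformity in $\alpha$ is required. Bounded kernels, Normal kernels, and Weibull kernels with shape greater than $1$ all qualify. Equivalently, each MGF is entire and
$$\ln\mu(r,M_{X\mid\alpha})\le e^{o(r)}.\tag{3}$$
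Indeed, (3) follows from the inequality $rx\le Kx\ln x+Ke^{r/K}$, and the converse follows by putting $r=K\ln x$ in $\Pr\{|X|>x\mid\alpha\}\le2e^{-rx}\mu(r,M_{X\mid\alpha})$.

**Definition 3:** A light-tailed kernel $X$ is *compound* if $M_{X\mid\alpha}=G_\alpha\circ h$ for a real entire function $h$ and real entire functions $G_\alpha$ of order zero.

The value $h(0)$ can be chosen freely by translating the $G_\alpha$. With $h(0)=1$, the definition reads $M_{X\mid\alpha}=\sum_n\pi_n(\alpha)h^n$, where $\sum_n\pi_n(\alpha)=1$. This is a random sum in which the count and the summands are not required to have positive distributions. The next lemma shows, in particular, that every light-tailed kernel of Subsection 2.3 is compound.

**Lemma 3:** Let $X$ be light-tailed, with $M_{X\mid\alpha}=H_\alpha\circ p$ for entire $H_\alpha$ and $p$. If $p$ is not a polynomial of degree at most $2$, then every $H_\alpha$ has order zero. Moreover, there exists $\delta>0$ such that $H_\alpha$ is a polynomial of degree at most $2L/\delta$ whenever $P_\alpha([-L,L])=1$.

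**Proof:** We may assume $p(0)=0$. Apply Lemma 2 to $\alpha_0$. Then (2) gives
$$\mu(\kappa_0e^{\delta r},H_\alpha)\le\mu(2r,M_{X\mid\alpha})$$
for all $\alpha$ and all large $r$. With $R=\kappa_0e^{\delta r}$, the right side is at most $\exp(R^{o(1)})$ by (3). In the bounded case, it is at most $e^{2Lr}=(R/\kappa_0)^{2L/\delta}$. $\blacksquare$

We call $X$ *one-signed* if its members are all nonnegative or all nonpositive. We call it *tilt-symmetric* if, for some real $c$ not depending on $\alpha$, every measure $e^{-cx}P_\alpha(dx)$ is symmetric about $0$. The latter means that $M_{X\mid\alpha}(v-c)$ is even in $v$. The constant $c$ is unique, since $-c$ minimizes $M_{X\mid\alpha_0}$. No kernel is both one-signed and tilt-symmetric.

Following Blackwell (1953), $Y$ is a *randomization* of $X$ if a single Markov transition, not depending on $\alpha$, carries the distribution of $X\mid\alpha$ to that of $Y\mid\alpha$ for every $\alpha$. For $0\le c'<c\le\infty$, we define transitions $T_{c,c'}$ as follows.

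- **Brownian transition** ($c=\infty$). The point $x\ge0$ is sent to $\mathrm{Normal}(2c'x,2x)$.
- **Telegraph transition** ($c<\infty$). A particle starts at $0$ and moves at unit speed, in a direction chosen by a fair coin. It turns from right to left at rate $c-c'$, and from left to right at rate $c+c'$. The point $x$ is sent to the particle's position at time $|x|$, conditioned on its then moving in its original direction.

The second motion is the asymmetric form of the process of Goldstein (1951) and Kac (1974). Finally, put
$$q_c(t)=t^2+2ct\quad(0\le c<\infty),\qquad q_\infty(t)=t .$$

**Lemma 4:** Let $\psi$ be entire, and let $\psi\circ q_c$ be the MGF of a distribution $P$, supported on $[0,\infty)$ if $c=\infty$. Then, for $0\le c'<c$, the distribution $PT_{c,c'}$ has MGF $\psi\circ q_{c'}$.

**Proof:** For $c=\infty$, the MGF of $T_{\infty,c'}(x,\cdot)$ is $e^{xq_{c'}(t)}$, and the claim follows.

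For $c<\infty$, let $Z_x$ and $V_x$ be the particle's position and velocity at time $x\ge0$. By the Feynman–Kac formula, $\mathrm E[e^{tZ_x};V_x=j\mid V_0=i]$ is the $(i,j)$ entry of $e^{xA}$, where
$$A=\begin{pmatrix}t-c+c'&c-c'\\ c+c'&-t-c-c'\end{pmatrix}.$$
The eigenvalues of $A$ are $-c\pm v$, with $v^2=c^2+q_{c'}(t)$. Taking half the trace gives $\mathrm E[e^{tZ_x};V_x=V_0]=e^{-cx}\cosh(vx)$. Thus, for all complex $t$,
$$\int e^{ty}\,T_{c,c'}(x,dy)=\frac{\cosh(vx)}{\cosh(cx)}.\tag{4}$$
Since $\psi(q_c(v-c))=\psi(v^2-c^2)$ is even in $v$, the measure $\sigma(dx)=e^{-cx}P(dx)$ is symmetric. Therefore
$$\int\frac{\cosh(vx)}{\cosh(cx)}\,P(dx)=\int\cosh(vx)\,\sigma(dx)=\int e^{vx}\,\sigma(dx).\tag{5}$$
The last integral equals $\psi(v^2-c^2)=\psi(q_{c'}(t))$. $\blacksquare$

### 3.2 Main Result

**Theorem 1:** Let $X$ be a light-tailed kernel.

**(A)** If $X$ is compound, then so is every light-tailed kernel $Y$ accessible from it. Moreover, $M_{X\mid\alpha}=G_\alpha\circ h$ and $M_{Y\mid\alpha}=G_\alpha\circ k$ for real entire $h$ and $k$ and the *same* real entire functions $G_\alpha$ of order zero.

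**(B)** If $X$ is not compound, one-signed, or tilt-symmetric, then its rescalings are the only light-tailed kernels accessible from it.

**(C)** If $X$ is not compound, but is one-signed or tilt-symmetric, then there exist entire functions $\psi_\alpha$ and a number $c^*\in[0,\infty]$ such that:

(i) for $c\in[0,\infty]$, the functions $\psi_\alpha\circ q_c$ are the MGFs of a kernel $X^{(c)}$ if and only if $c\le c^*$;

(ii) for $c'<c\le c^*$, the transition $T_{c,c'}$ carries $X^{(c)}$ to $X^{(c')}$, but $X^{(c)}$ is not a randomization of $X^{(c')}$; and

(iii) every $X^{(c)}$ is accessible from $X$, and every light-tailed kernel accessible from $X$, including $X$ itself, is a rescaling of exactly one $X^{(c)}$.

**Proof:** *Step 1: the compound case.* Write $M_{X\mid\alpha}=\tilde G_\alpha\circ\tilde h$, with $\tilde G_\alpha$ of order zero and $\tilde h(0)=0$. The function $\tilde h$ is real and nonconstant, so it is one-to-one on a short initial segment of the domain of $\xi$. There, $\tilde G_\alpha\circ\tilde h=M_{Y\mid\alpha}\circ\xi$. Lemma 1 gives
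$$\tilde G_\alpha=G_\alpha\circ p,\qquad M_{Y\mid\alpha}=G_\alpha\circ k .$$
Since $p$ is nonconstant, $\mu(r,p)$ grows at least linearly, and (2) shows that each $G_\alpha$ has order zero. Setting $h=p\circ\tilde h$ proves (A).

For the rest of the proof, $X$ is not compound.

*Step 2: the functions $\psi_\alpha$.* We may replace $X$ by $-X$. If $X$ is one-signed, arrange that $X\ge0$, and put $c_0=\infty$ and $\psi_\alpha=M_{X\mid\alpha}$. If $X$ is tilt-symmetric, arrange that its constant $c_0$ is nonnegative. The even entire function $M_{X\mid\alpha}(v-c_0)$ then equals $\psi_\alpha(v^2-c_0^2)$ for a unique entire $\psi_\alpha$. In both cases, $M_{X\mid\alpha}=\psi_\alpha\circ q_{c_0}$.

*Step 3: reduction to quadratics.* Let $Y$ be light-tailed and accessible from $X$. By Lemma 1,
$$M_{X\mid\alpha}=H_\alpha\circ p,\qquad M_{Y\mid\alpha}=H_\alpha\circ q,\qquad p(s)=q(\xi(s))\text{ near }0,\tag{6}$$
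with all functions $H_\alpha,p,q$ real and entire, and $p(0)=q(0)=0$. If either $p$ or $q$ were not a polynomial of degree at most $2$, Lemma 3 (applied to $X$ or $Y$, respectively) would show that every $H_\alpha$ has order zero. Then $X$ would be compound. Hence both $p$ and $q$ have degree $1$ or $2$.

Suppose $p$ has degree $2$, with leading coefficient $a$ and vertex $s_0$. By (1),
$$|H_\alpha(p(s_0)-ax^2)|=|M_{X\mid\alpha}(s_0+ix)|\le M_{X\mid\alpha}(s_0)$$
for real $x$, whereas $H_{\alpha_0}(p(s_0)+ax^2)=M_{X\mid\alpha_0}(s_0\pm x)\to\infty$. Consequently, as $x\to+\infty$,
$$H_\alpha(-ax)\text{ stays bounded for each }\alpha,\qquad H_{\alpha_0}(ax)\to\infty.\tag{7}$$
The same holds if $q$ has degree $2$ and $a$ is its leading coefficient.

*Step 4: the possible degrees.* A real quadratic with positive leading coefficient and no constant term has the form $q_c(\lambda t)$, with $c\ge0$ and $\lambda\neq0$. There are three cases.

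- If $\deg p=\deg q=1$, then $Y$ is a rescaling of $X$.
- If $\deg p=1$ and $\deg q=2$, divide $p$ and $q$ by a constant so that $p(s)=s$ and $H_\alpha=M_{X\mid\alpha}$. Let $a$ be the leading coefficient of $q$. The boundedness in (7) forces $aX\ge0$, so $X$ is one-signed. By Step 2, $a>0$ and $H_\alpha=\psi_\alpha$. Thus $M_{Y\mid\alpha}(t)=\psi_\alpha(q_c(\lambda t))$ for some finite $c$.
- If $\deg p=2$, then $X$ is tilt-symmetric and the vertex of $p$ is $-c_0$. Dividing by a constant, we may take $p=q_{c_0}$, so that $H_\alpha=\psi_\alpha$. If $q$ is linear, then $q(t)=q_\infty(\lambda t)$. If $q$ is quadratic, then (7), applied to both $p$ and $q$, shows that its leading coefficient is positive. Again $M_{Y\mid\alpha}(t)=\psi_\alpha(q_c(\lambda t))$ for some $c\in[0,\infty]$.

This proves (B). In case (C), it shows that $Y=\lambda X^{(c)}$ for some $c$ in the set $\mathcal C$ of values for which every $\psi_\alpha\circ q_c$ is an MGF. Each such $X^{(c)}$ is accessible from $X$, because every $q_c$ is a homeomorphism of $[0,\infty)$.

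*Step 5: the set $\mathcal C$.* This set contains $c_0$. If it contains $\infty$, then $X^{(\infty)}\ge0$, either by Step 2 or by (7) with $p=q_{c_0}$. Lemma 4 therefore shows that $c\in\mathcal C$ implies $[0,c]\subseteq\mathcal C$, and it gives the first assertion of (ii).

Let $c^*=\sup\mathcal C$. A finite pointwise limit of MGFs on $\mathbb R$ is an MGF (Curtiss, 1942), so $c^*\in\mathcal C$ if $c^*$ is finite. If $c^*=\infty$, the same conclusion follows because $X^{(c)}/(2c)$ has MGFs
$$\psi_\alpha\!\left(t+\frac{t^2}{4c^2}\right)\longrightarrow\psi_\alpha(t)\qquad(c\to\infty).$$
This proves (i).

*Step 6: strictness.* Fix $c'<c\le c^*$, write $T=T_{c,c'}$, and consider the restrictions to $\mathbb R\setminus\{0\}$ of the distributions of $X^{(c)}$. If all were proportional, there would be constants $a_\alpha$ with $\psi_\alpha=1+a_\alpha(\psi_{\alpha_0}-1)$. Then $M_{X\mid\alpha}=1+a_\alpha(M_{X\mid\alpha_0}-1)$, and $X$ would be compound. Hence some linear combination $\Delta$ of two distributions of $X^{(c)}$ has positive and negative parts, $\Delta^+$ and $\Delta^-$, that both charge $\mathbb R\setminus\{0\}$.

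For $x\neq0$, the distribution $T(x,\cdot)$ has an absolutely continuous component with positive density on $(-|x|,|x|)$. In the telegraph case, the paths with exactly two turns supply it. Thus $\Delta^+T$ and $\Delta^-T$ are not mutually singular, and $\|\Delta T\|<\|\Delta\|$ in total variation. A transition $T'$ carrying $X^{(c')}$ back to $X^{(c)}$ would give $\|\Delta\|=\|\Delta TT'\|\le\|\Delta T\|$, a contradiction.

This completes (ii). Since a rescaling is a reversible randomization, it also gives the uniqueness in (iii). $\blacksquare$

We call $X^{(c^*)}$ the *root* of the class. The root is always light-tailed. For one-signed $X$, it is $X$ itself. For tilt-symmetric $X$, every $X^{(c)}$ satisfies (3), because $q_{c_0}(s)=q_c(t)$ implies $|s|\le|t|+O(1)$.

**Corollary 1:** Let $X$ and $Y$ be light-tailed and accessible from one another, with $X$ not compound. Then:

(i) near the origin, the graph of $\xi$ lies on a line, a parabola, or a (possibly degenerate) hyperbola;

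(ii) one of the two kernels is a randomization of the other; and

(iii) two arbitrary mixing distributions give the same mixture of $X$ if and only if they give the same mixture of $Y$.

**Proof:** Part (i) follows from (6) and Step 4, and part (ii) from the theorem. For (iii), it suffices to show that a mixture $\bar P$ of $X^{(c)}$ is determined by $\bar PT_{c,c'}$.

If $c=\infty$, the CF of $\bar PT_{c,c'}$ at $\omega$ is the Laplace transform of $\bar P$ at $\omega^2-2ic'\omega$. For $\omega\ne0$, these points lie in the open right half-plane, so they determine $\bar P$ by the identity theorem. (This case is due to Teicher, 1961.)

If $c<\infty$, then $\bar\sigma(dx)=e^{-cx}\bar P(dx)$ is symmetric, and (5) shows that $\Phi(v)=\int e^{vx}\bar\sigma(dx)$ converges and is holomorphic for $|\operatorname{Re}v|<c$. By (4), the CF of $\bar PT_{c,c'}$ at $\omega$ is $\Phi(v)$, where $v^2=c^2-\omega^2+2ic'\omega$. For $\omega\ne0$,
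$$2(\operatorname{Re}v)^2=|v^2|+\operatorname{Re}(v^2)<(c^2+\omega^2)+(c^2-\omega^2)=2c^2 .$$
Thus $\Phi$ is known on an arc inside the strip, and hence on the imaginary axis. This determines $\bar\sigma$ and $\bar P$. $\blacksquare$

The proof of Theorem 1 of Powers and Xu (2025) uses the MGF of the mixture, which can be infinite even for a light-tailed kernel. Part (iii) does not rely on that theorem and imposes no moment condition on the mixture.

### 3.3 Special Case: Bounded Kernels

Call a kernel *bounded* if each member is bounded, with a bound that may depend on $\alpha$. For such kernels, identifiability alone removes the exceptional class.

We first note that the function $h$ in Definition 3 cannot be a polynomial. Otherwise $M_{X\mid\alpha_0}$ would have order zero, whereas $\mu(r,M_{X\mid\alpha_0})\ge\epsilon e^{\epsilon r}$ for some $\epsilon>0$.

**Corollary 2:** A bounded identifiable kernel $X$ is not compound. If $Y$ is bounded and accessible from $X$, then either $Y$ is a rescaling of $X$, or both kernels are tilt-symmetric and, up to rescaling, one is the image of the other under a telegraph transition.

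**Proof:** Suppose $X$ is compound. Choose $L$ such that $\mathcal A_L=\{\alpha:P_\alpha([-L,L])=1\}$ has positive measure. By Lemma 3, the MGFs indexed by $\mathcal A_L$ lie in the span of $1,h,\dots,h^n$ for some $n$. The corresponding distributions, and hence their mixtures, lie in a space of dimension at most $n+1$.

Take $n+2$ mixing densities carried by disjoint subsets of $\mathcal A_L$. Their mixtures satisfy a nontrivial linear relation, whose coefficients must sum to $0$. Separating the positive and negative coefficients and normalizing gives two different mixing densities with the same mixture, a contradiction.

The remaining claim follows from Theorem 1, since a Brownian transition produces an unbounded kernel. $\blacksquare$

In particular, an identifiable kernel on $(0,1)$ has no bounded accessible analogues other than its rescalings.

### 3.4 Special Case: Scale- and Location-Parameter Kernels

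**Corollary 3:** A light-tailed kernel $X$ is not compound if, for each real $s_1$, the system
$$M_{X\mid\alpha}(s)=M_{X\mid\alpha}(s_1),\qquad\alpha\in\mathcal A,\tag{8}$$
has finitely many complex solutions $s$. This holds if $X$ contains the variables $\theta Z$, for $\theta$ in an open interval and $Z$ not almost surely $0$. It also holds if $X$ contains the variables $Z+m$, for $m$ in an open interval.

**Proof:** If $X$ is compound, then $h$ is transcendental. By Picard's theorem, $h$ takes the value $h(s_1)$ infinitely often for some real $s_1$, and each such point solves (8).

In the scale case, (8) gives $M_Z(\theta s)=M_Z(\theta s_1)$ identically in $\theta$. Comparing coefficients of $\theta^2$ yields $s=\pm s_1$. In the location case, it gives $e^{m(s-s_1)}M_Z(s)=M_Z(s_1)>0$ for an interval of $m$, so $s=s_1$. $\blacksquare$

### 3.5 Extension to Characteristic Functions

Powers and Xu (2025) remark that suitable substitutions are hard to find for CFs. For the kernels classified above, no nonlinear ones exist.

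**Corollary 4:** Let $X$ and $Y$ be light-tailed, with $X$ not compound. If their CFs satisfy $\varphi_{Y\mid\alpha}(\xi(\omega))=\varphi_{X\mid\alpha}(\omega)$ for all $\alpha$, with $\xi$ as in Definition 1, then $Y$ is a rescaling of $X$.

**Proof:** Apply Lemma 1 to the two families of MGFs along the paths $i\omega$ and $i\xi(\omega)$. As in Step 3, $p(s)=as^2+bs$ and $q(t)=a't^2+b't$, with real coefficients and $(a',b')\ne(0,0)$. The real and imaginary parts of $p(i\omega)=q(i\xi(\omega))$ give
$$a\omega^2=a'\xi(\omega)^2,\qquad b\omega=b'\xi(\omega).$$
Hence $\xi(\omega)=\lambda\omega$ near $0$, with $\lambda\ne0$. The identity theorem then gives $X=\lambda Y$. $\blacksquare$

## 4 Examples

The first two examples give complete light-tailed accessibility classes. The last three show the roles of the hypotheses.

### 4.1 Uniform$(a,b)$ → Skewed Differentiated Error Function$(a,b)$

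Let $X\mid a,b\sim\mathrm{Uniform}(a,b)$, with $0<a<b$. This kernel is one-signed and, by Corollary 3, not compound. It is therefore its own root. Up to rescaling, the other light-tailed kernels accessible from it are exactly those with MGFs
$$\frac{\exp\big(b(t^2+2ct)\big)-\exp\big(a(t^2+2ct)\big)}{(b-a)(t^2+2ct)},\qquad 0\le c<\infty .$$
The Differentiated Error Function kernel of Powers and Xu (2025) is the case $c=0$, and is the least informative member of the class.

If $a<b$ may be arbitrary real numbers, Theorem 1(B) applies instead, and only rescalings remain. Two distributions can be enough for such rigidity. For the pair $\mathrm{Normal}(0,1)$ and $\mathrm{Normal}(1,1)$, system (8) gives $s=s_1+2\pi in$ for an integer $n$, and $|e^{s^2/2}|=e^{s_1^2/2}$ then forces $n=0$. Thus Theorem 1(B) applies to this pair as well.

### 4.2 Uniform$(-a,a)$ → Bessel Kernel

Let $X\mid a\sim\mathrm{Uniform}(-a,a)$, with $0<a\le1$. This kernel is tilt-symmetric with $c_0=0$, is not compound by Corollary 3, and has $\psi_a(w)=\sinh(a\sqrt w)/(a\sqrt w)$. We use the classical identity
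$$\frac{\sinh\big(a\sqrt{u^2-c^2}\big)}{\sqrt{u^2-c^2}}=\frac12\int_{-a}^ae^{uy}J_0\big(c\sqrt{a^2-y^2}\big)\,dy,$$
which follows by integrating the power series term by term. Setting $u=t+c$ shows that $\psi_a\circ q_c$ is the transform of
$$f_{a,c}(y)=\frac{e^{cy}}{2a}\,J_0\big(c\sqrt{a^2-y^2}\big),\qquad|y|<a .$$
These functions are nonnegative for all $a\le1$ exactly when $c\le j_0$, where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$.

Hence $c^*=j_0$, and up to rescaling the class consists of the kernels $f_{a,c}$ with $0\le c\le j_0$. For $c>0$, the substitution traces the hyperbola $s^2=t^2+2ct$. The root is the Bessel kernel $f_{a,j_0}$, from which the Uniform kernel is obtained by a telegraph transition. If $a$ ranges over all of $\mathbb R^+$, then $c^*=0$ and only rescalings remain.

### 4.3 Normal$(m,\kappa m)$ → Poisson$(m)$

The point masses at $m>0$ form a scale family, with $\psi_m(w)=e^{mw}$. Here $X^{(c)}\mid m\sim\mathrm{Normal}(2cm,2m)$. For $c>0$, this is a rescaling of $\mathrm{Normal}(m,\kappa m)$ with $\kappa=1/(2c^2)$. By Corollary 3 and Theorem 1(A), these kernels are not compound.

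Now let $N\mid m\sim\mathrm{Poisson}(m)$ and $\epsilon>0$. As in the first example of Powers and Xu (2025), $\epsilon N$ is accessible from $\mathrm{Normal}(m,\kappa m)$, through
$$s+\tfrac12\kappa s^2=e^{\epsilon t}-1 .$$
It is not a rescaling of any $X^{(c)}$, although $\Pr\{\epsilon N>x\mid m\}=O(x^{-Kx})$ for every $K<1/\epsilon$. Thus Theorem 1 fails if "every $K$" in Definition 2 is replaced by any single value of $K$, however large.

### 4.4 Laplace$(0,\varsigma)$ → Polynomial Substitutions

With exponential tails, there is not even a bound on the degree of the substitution. Let $\phi$ be any real polynomial with $\phi(0)=0$, $\phi'(0)=1$, and no other zero on the imaginary axis. We claim that
$$R(t)=\frac1{1-\varsigma^2\phi(t)^2}$$
is an MGF near $0$ for all sufficiently large $\varsigma$.

Choose $d>0$ such that $0$ is the only zero of $\phi$ in $|\operatorname{Re}t|\le d$. For large $\varsigma$, the poles of $R$ in this strip are two simple real poles, $t_\pm=\pm\varsigma^{-1}+O(\varsigma^{-2})$. The function $f(y)=\frac1{2\pi}\int e^{-i\omega y}R(i\omega)\,d\omega$ is real. Shifting the contour to $\operatorname{Re}t=\pm d$ gives
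$$f(y)=\frac{e^{-t_\pm y}}{2\varsigma\,\phi'(t_\pm)}+O\big(\varsigma^{-2}e^{-d|y|}\big)\qquad(\pm y>0),$$
uniformly in $y$. So $f$ is positive for large $\varsigma$, has exponential tails, and integrates to $R(0)=1$. This proves the claim.

For $\varsigma\in(\varsigma_0,2\varsigma_0)$, with $\varsigma_0$ large, we obtain a kernel accessible from $\mathrm{Laplace}(0,\varsigma)$ through $s=\phi(t)$.

### 4.5 Counts → Formal Random Sums

Let $g(z)=(1+z-\epsilon z^2+z^3+z^4)/(4-\epsilon)$. At $\epsilon=0$, all coefficients of $g^2$ and $g^3$, up to their respective degrees, are strictly positive. Hence, for small $\epsilon>0$, every power $g^n$ with $n\ge2$ is a probability generating function.

If $N\mid\alpha\ge2$ is a bounded count with generating function $G_\alpha$, then $G_\alpha(g(e^t))$ defines a bounded kernel accessible from $N$, although $g(e^t)$ is not an MGF. This is why Definition 3 does not require positivity.

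## 5 Conclusion

GF accessibility is defined by a formal identity, but for light-tailed kernels outside the compound class it always reflects a random mechanism. One kernel can be simulated from the other by rescaling, together with at most one Brownian or telegraph transition. Such a transition strictly loses information about the parameter, yet preserves every distinction between mixing distributions. For bounded identifiable kernels, and for light-tailed scale and location families, this description has no exceptions.

Two matters are not settled here. For compound kernels, Theorem 1 supplies a common outer function but does not say which inner functions yield positive distributions. For Poisson and heavier tails, the examples show that many more substitutions occur, and we have not classified them.

## Appendix

### A.1 Proof of Lemma 1

Let $W$ be the disjoint union of two copies of $\mathbb C$. Let $h_\alpha$ equal $f_\alpha$ on the first copy and $g_\alpha$ on the second. By hypothesis, $h_{\alpha_0}$ is nonconstant on both. Put
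$$V=\{(z,z')\in W^2:h_\alpha(z)=h_\alpha(z')\text{ for all }\alpha\},$$
and write $z\sim z'$ if $(z,z')$ is a non-isolated point of the closed set $V$. This relation is reflexive and symmetric, and has a closed graph.

*Local description.* We claim that $z\sim z'$ if and only if there are nonconstant holomorphic germs $u$ and $v$ at $0$ with
$$u(0)=z,\qquad v(0)=z',\qquad h_\alpha\circ u=h_\alpha\circ v\ \text{ for all }\alpha.\tag{A1}$$
Sufficiency is clear. For necessity, choose coordinates $\zeta$ and $\zeta'$, centered at $z$ and $z'$, in which $h_{\alpha_0}-h_{\alpha_0}(z)$ equals $\zeta^m$ and $\zeta'^n$. Near $(z,z')$, the set $V$ is covered by the finitely many curves $\tau\mapsto(\varepsilon\tau^n,\tau^m)$ with $\varepsilon^m=1$. One of them contains points of $V$ accumulating at $\tau=0$. By the identity theorem, it satisfies (A1).

Nonconstant holomorphic maps are open, and (A1) gives $u(\tau)\sim v(\tau)$ for small $\tau$. So if $z\sim z'$, every point sufficiently near $z$ is related to a point near $z'$. Applying this twice shows that $\sim$ is transitive. It also shows that the quotient map $\pi:W\to S=W/\!\sim$ is open. Since the graph of $\sim$ is closed, $S$ is Hausdorff.

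*Complex structure.* Take a coordinate disc $D=\{|\zeta|<r\}$ on which $h_{\alpha_0}$ is a constant plus $\zeta^m$. Let $\Gamma$ be the group of $m$th roots of unity $\varepsilon$ such that $h_\alpha(\varepsilon\zeta)\equiv h_\alpha(\zeta)$ for all $\alpha$, and let $k$ be its order.

Germs satisfying (A1) with values in $D$ have $u^m=v^m$. Hence $v=\varepsilon u$ for a fixed root of unity $\varepsilon$, and $\varepsilon\in\Gamma$ by the identity theorem. The equivalence classes within $D$ are therefore the orbits of $\Gamma$, and $\zeta^k$ is a chart on $\pi(D)$.

By (A1), a transition map $\chi$ between two such charts locally satisfies $\chi(u^k)=v^{k'}$. It is thus continuous and holomorphic off a discrete set, hence holomorphic. So $S$ is a Riemann surface, $\pi$ is holomorphic, and every $h_\alpha$ descends to a holomorphic function on $S$.

*Uniformization.* Regard $\gamma_1$ and $\gamma_2$ as paths in the first and second copies of $\mathbb C$. Each pair $(\gamma_1(x),\gamma_2(x))$ is non-isolated in $V$, so $\pi\circ\gamma_1=\pi\circ\gamma_2$. In particular, $S$ is connected.

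Let $\tilde S$ be the universal cover, with a base point over $\pi(0)$. The two restrictions of $\pi$ lift to nonconstant holomorphic maps $p,q:\mathbb C\to\tilde S$ sending $0$ to the base point. Uniqueness of path lifting gives $p\circ\gamma_1=q\circ\gamma_2$. The $h_\alpha$ induce functions $H_\alpha$ on $\tilde S$ with $f_\alpha=H_\alpha\circ p$ and $g_\alpha=H_\alpha\circ q$.

The surface $\tilde S$ is not the sphere, because $H_{\alpha_0}$ is nonconstant. It is not the disc, by Liouville's theorem applied to $p$. By the uniformization theorem, we may take $\tilde S=\mathbb C$, with base point $0$.

*Reality.* Complex conjugation on $W$ preserves $V$. It therefore induces an antiholomorphic involution of $S$, which lifts to one of $\tilde S=\mathbb C$ fixing $0$. After a rotation, this lift is $w\mapsto\bar w$. Uniqueness of lifts shows that $p$ and $q$ are real. Each $H_\alpha$ is real on the interval $p(\mathbb R)$, and so is a real entire function. $\blacksquare$

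### A.2 Proof of Lemma 2

We follow Ostrovskii's use of the Wiman–Valiron method, in the form given to that method by Macintyre (1938).

Let $M=H\circ p$ and $M^*(r)=\max\{M(r),M(-r)\}$. This function is even and strictly convex, so it is strictly increasing for $r\ge0$. Choose $w_r$ to maximize $|H|$ on the circle $|w|=\mu(r,p)$. The maximum principle gives $|H(w_r)|\ge M^*(r)$, while (1) gives $|M(z)|\le M^*(|\operatorname{Re}z|)$. Hence
$$p(z)=w_r\ \Longrightarrow\ |\operatorname{Re}z|\ge r.\tag{A2}$$

If $p$ is a polynomial of degree $d$, the solutions of $p(z)=w_r$ are, up to $o(r)$, the vertices of a regular $d$-gon inscribed in $|z|=r$. Then (A2) forces $d\le2$.

Now suppose $p$ is transcendental. The function $B(u)=\ln\mu(e^u,p)$ is convex, and its right derivative $\nu(u)$ increases to $\infty$. Put $\rho=\nu(u)^{-3/5}$. Let $E$ be the set of large $u$ for which $|\nu(u\pm\rho)-\nu(u)|>\nu(u)^{1/2}$ with at least one choice of sign.

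If $u\in E$ and $2^n\le\nu(u)<2^{n+1}$, then $u$ lies within $2^{-3n/5}$ of one of the points
$$\inf\{u':\nu(u')\ge j2^{n/2}\},\qquad j\in\mathbb Z,\quad 1\le j\le2^{n/2+1}+1 .$$
These $u$ form a set of measure $O(2^{-n/10})$, so $E$ has finite measure.

Fix a large $u\notin E$ at which $\nu$ is differentiable. Write $\nu=\nu(u)$ and $r=e^u$, and choose $z_0$ with $|z_0|=r$ and $|p(z_0)|=\mu(r,p)$. For $|\tau|\le\rho$, the function $U(\tau)=e^{-\nu\tau}p(z_0e^\tau)/p(z_0)$ satisfies
$$\ln|U(\tau)|\le B(u+\operatorname{Re}\tau)-B(u)-\nu\operatorname{Re}\tau\le\nu^{-1/10}\le\ln2.\tag{A3}$$
Since $U(0)=1$, Schwarz's lemma gives $|U-1|\le\frac12$ for $|\tau|\le\rho/6$. On that disc, $U=e^g$ with $g(0)=0$ and $|g|\le1$.

The first inequality in (A3) gives $\operatorname{Re}g(\tau)\le\frac12\nu'(u)(\operatorname{Re}\tau)^2+o(|\tau|^2)$ as $\tau\to0$. In particular, $g'(0)=0$. Together with Cauchy's estimates, this yields
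$$g(\tau)=a\tau^2+O(|\tau/\rho|^3),\qquad|a|=O(\rho^{-2}),\qquad\operatorname{Re}a\le\tfrac12\nu'(u)\tag{A4}$$
for $|\tau|\le\rho/12$, with absolute implied constants.

Write $z_0=\pm re^{i\vartheta}$ with $|\vartheta|\le\pi/2$. Choose a real $y$ such that $p(z_0)e^{iy}=w_r$, $2\pi\le|y|\le4\pi$, and $y\vartheta\ge0$. On $|\tau|\le13/\nu$, we have $g=O(\nu^{-4/5})$. By Rouché's theorem, the equation $\nu\tau+g(\tau)=iy$ therefore has a solution
$$\tau=\frac{iy}{\nu}\big(1+O(\nu^{-4/5})\big).$$
At this point, $p(z_0e^\tau)=w_r$. By (A2) and the choice of the sign of $y$,
$$1\le e^{\operatorname{Re}\tau}|\cos(\vartheta+\operatorname{Im}\tau)|\le e^{\operatorname{Re}\tau}\cos(\operatorname{Im}\tau)\le\exp\big(\operatorname{Re}\tau-\tfrac12(\operatorname{Im}\tau)^2\big).$$
Combining this with (A4) gives
$$\frac{y^2}{2\nu}\big(1+O(\nu^{-4/5})\big)\le\nu\operatorname{Re}\tau=-\operatorname{Re}g(\tau)\le\frac{\nu'(u)\,y^2}{2\nu^2}+O(\nu^{-6/5}).$$
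Thus, for a constant $C$ and almost every large $u\notin E$,
$$\frac{\nu'(u)}{\nu(u)}\ge1-C\,\nu(u)^{-1/5}.$$

The increments of the nondecreasing function $\ln\nu$ are at least the integrals of its derivative. Since $E$ has finite measure, a first integration gives $\ln\nu(u)\ge u/2-O(1)$. Hence $\nu^{-1/5}$ is integrable at infinity, and a second integration gives $\ln\nu(u)\ge u-O(1)$. Therefore $B(u)\ge\delta e^u$ for some $\delta>0$ and all large $u$. $\blacksquare$
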